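# Log-concave density estimation in high dimensions: minimax rates up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a normal start be improved when the sample is too small to fill the space? We answer this for the class of all log-concave densities on $\mathbb R^d$, with no smoothness assumptions. For large $d$ and sample sizes with $C(\log d)^7\le\log n\le d$, the minimax Kullback–Leibler risk is $d/\log n$, and the minimax squared Wasserstein risk, in standardised coordinates, is $d/(\log n)^2$. Both rates hold up to fixed powers of $\log d$. In particular $\exp(d^{1/2+o(1)})$ observations are necessary and sufficient for Wasserstein error one. Normal kernel estimators, with or without a normal start, have worst-case Kullback–Leibler risk at least of order $d$ until $n$ is exponential in $d$. The upper bounds rest on a covering theorem in the convex order. Our estimators are not computationally efficient.

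**Key words:** *convex order, correction factor, curse of dimensionality, Hermite expansions, log-concavity, minimax rates*

## 1. Introduction and summary

Suppose $X_1,\ldots,X_n$ is a random sample from a density $f$ on $\mathbb R^d$, and write $K_h$ for the $N(0,h^2I)$ density. Hjort & Glad (1995) proposed fitting a parametric start, typically a normal, and repairing it by kernel smoothing:
$$\hat f(x)=f(x,\hat\theta)\,\frac1n\sum_{i=1}^n\frac{K_h(X_i-x)}{f(X_i,\hat\theta)}.\tag{1.1}$$
They expected the idea to pay most in high dimensions. This raises the question of how much of the error of a normal start can be removed there, by any method.

Log-concave densities are a natural class for this question. They include the normals and the uniform distributions on convex bodies. Each is within Kullback–Leibler distance $O(d)$ of a normal (Bobkov & Madiman 2011, Klartag & Lehec 2025), and this order is attained.

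Let $D(f\|q)=\int f\log(f/q)$ and let $W_p$ be the Euclidean Wasserstein distances. Let $W_{2,f}$ be the version of $W_2$ based on the norm $|\mathrm{Cov}(f)^{-1/2}x|$. We study the affinely invariant risks
$$R_{\rm KL}(n,d)=\inf_{\hat f}\sup_f \mathrm E\,D(f\|\hat f),\qquad R_{\rm W}(n,d)=\inf_{\hat f}\sup_f \mathrm E\,W_{2,f}(f,\hat f)^2,$$
where $\hat f$ ranges over all estimators and $f$ over all log-concave densities on $\mathbb R^d$.

**Theorem 1.** *There are absolute constants $c,C,d_0>0$ such that, for $d\ge d_0$ and $C(\log d)^7\le\log n\le d$,*
$$c\,\frac d{\log n}\le R_{\rm KL}(n,d)\le C(\log d)^7\frac d{\log n},\tag{1.2}$$
$$c\,\frac d{(\log n)^2}\le R_{\rm W}(n,d)\le C(\log d)^{13}\frac d{(\log n)^2}.\tag{1.3}$$

Thus for fixed $0<\alpha<1$ the sample size needed for Kullback–Leibler error $d^{1-\alpha}$ is $\exp(d^{\alpha+o(1)})$. For Wasserstein error one it is $\exp(d^{1/2+o(1)})$.

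Existing minimax theory mainly concerns fixed $d$. For $d\ge4$ the squared Hellinger rate is $n^{-2/(d+1)}$, up to logarithms and constants depending on $d$. See Kim & Samworth (2016), Diakonikolas, Kane & Stewart (2017) and Kur, Dagan & Rakhlin (2019). This rate does not tend to zero when $n\le e^d$. Goyal & Rademacher (2009) showed that convex bodies cannot be learned in total variation from polynomially many points. We know of no published bound of order $d^{1-\alpha}$ for $R_{\rm KL}$ at subexponential sample sizes.

The closest positive results concern classification and regression. Klivans, O'Donnell & Servedio (2008) learn convex sets under a known normal design using Hermite expansions. Bizeul & Klartag (2025a) and Bizeul (2026) obtain minimax rates for Lipschitz regression under strongly log-concave designs.

The main difficulty is the boundary of the support. Hermite expansions show that $n$ observations determine $f*K_h$ for $h^2$ of about $1/\log n$. But smoothing the uniform density on a cube costs Kullback–Leibler error of order $hd$, so this route gives only $d/\sqrt{\log n}$. We instead write $f$ exactly as a log-concave start times a kernel-smoothed correction factor. We then smooth an auxiliary density appearing in that factor, at a cost of about $h^2d$.

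Section 2 bounds the error of a corrected start. Section 3 gives the Hermite expansion and Section 4 the covering theorem. The estimators are analysed in Section 5. Section 6 contains the lower bounds and a comparison with (1.1). Some remarks and two appendices follow.

## 2. Correcting a fixed log-concave start

**2A. Notation and known facts.** Throughout, $d$ is large, $\ell=\log d$ and $\eta=d^{-20}$. The letters $c,C$ denote absolute constants that may change. The vector $G$ is standard normal and independent of everything else. *Isotropic* means having mean zero and covariance $I$. We write $\mathcal H(X)$ for differential entropy.

We use the following results.

**(a)** Convolutions and affine images of log-concave laws are log-concave (Prékopa 1973).

**(b)** Call a density $\nu$ *$t$-strongly log-concave* if $\nu(x)e^{t|x|^2/2}$ is log-concave. Then (Bakry, Gentil & Ledoux 2014)
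$$\mathrm{Var}_\nu\,\psi\le t^{-1}\mathrm E_\nu|\nabla\psi|^2,\qquad W_2(p,\nu)^2\le \frac2t D(p\|\nu)\le\frac1{t^2}\int\Bigl|\nabla\log\frac p\nu\Bigr|^2p .$$

**(c)** Every log-concave $\nu$ satisfies $\mathrm{Var}_\nu\,\psi\le C\ell\,\|\mathrm{Cov}(\nu)\|\,\mathrm E_\nu|\nabla\psi|^2$ (Klartag 2023).

**(d)** Let $X$ be isotropic and log-concave with density $f$. Then $\Pr(|X|>s\sqrt d)\le e^{1-s}$, each unit projection of $X$ has density at most 1, and $f(x)\ge e^{-C_1d}\sup f$ for $|x|\le1/9$ (Lovász & Vempala 2007, Section 5).

For such an $X$, condition on $|X|\le d$ and standardise again. By (d) this gives an isotropic log-concave *truncation* $\bar X$ with
$$|\bar X|\le2d,\qquad W_2(X,\bar X)\le e^{-c\sqrt d}.\tag{2.1}$$

Write $X\preceq_aY$ if $\mathrm E\Psi(X)\le \mathrm E\Psi(Y)+a$ for all convex 1-Lipschitz $\Psi$. For $a=0$ this is the convex order, written $X\preceq Y$. It suffices to test smooth $\Psi$ with bounded derivatives. Errors add along chains, $\mathrm E(Y\mid Z)\preceq Y$, and $W_1(X,Y)\le a$ implies $X\preceq_aY$.

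**2B. The corrected start.** Given a start $q$ and an estimate $g$ of $f*K_h$, put
$$\mathcal C_h(q,g)=q\cdot K_h*\frac{g}{K_h*q}.\tag{2.2}$$
This variant of (1.1) always integrates to one. It is one step of the iteration of Richardson (1972) and Lucy (1974).

**Proposition 2.** *If $q$ is log-concave and $f,g$ have finite second moments, then*
$$W_2\bigl(f,\mathcal C_h(q,g)\bigr)\le h\sqrt{2D(f\|q)}+W_2(g,f*K_h).$$

*Proof:* Let $f_y(x)\propto f(x)K_h(y-x)$ and define $q_y$ likewise. Then $f$ is the mixture of the $f_y$ over $y\sim f*K_h$, and (2.2) is the mixture of the $q_y$ over $y\sim g$. Each $q_y$ is $h^{-2}$-strongly log-concave. By (b) and the chain rule for $D$,
$$\int W_2(f_y,q_y)^2(f*K_h)(y)\,dy\le2h^2D(f\|q).$$
Also $\nabla\log(q_y/q_{y'})=(y-y')/h^2$, so (b) gives $W_2(q_y,q_{y'})\le|y-y'|$. Now use the triangle inequality. ∎

## 3. Hermite expansions for smoothed densities

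The next lemma is a known type of consequence of Eldan's (2013) stochastic localisation; for (ii) compare Bizeul & Klartag (2025b). A proof is in Appendix I.

**Lemma 3.** *Let $X$ be bounded, isotropic and log-concave.*

*(i) For $0<t\le1/10$, $\ \Pr\{\|\mathrm{Cov}(X\mid G+\sqrt tX)\|>3/2\}\le2d\,e^{-c/(t\ell)}$.*

*(ii) $G/L\preceq_\eta X$, where $L=C_2\ell$ and $C_2\ge1$ is an absolute constant.*

**Proposition 4.** *Let $0<h\le1$. Consider the laws of $X+hG$, where $X$ is log-concave with mean zero and covariance at most $4I$. They can be divided into $N$ classes of $W_2$-diameter at most $\eta$, with $\log N\le\exp(C\ell^6/h^2)$.*

*Proof:* We show that each such law is within $\eta/4$ of the law of $P(G)$, for a polynomial map $P$ of degree $k\le C\ell^5/h^2$. This suffices. Such maps form a space of dimension at most $(d+1)^{k+1}$, and we may cover its ball $\mathrm E|P(G)|^2\le6d$ by an $\eta/4$-net.

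*Step 1: reduction.* Put $\Sigma=\mathrm{Cov}(X)+h^2I\le5I$ and $\kappa^2=h^2/10$. Split $hG$ into independent normal parts with covariances $\kappa^2\Sigma$ and $h^2I-\kappa^2\Sigma$, and add the latter to $X$. This represents $X+hG$ as $\kappa\Sigma^{1/2}(G+rX_0)$, where $X_0$ is isotropic and log-concave and
$$r=\sqrt{1-\kappa^2}/\kappa\in[3,\sqrt{10}/h].$$
We have $\|\kappa\Sigma^{1/2}\|\le1$ and $\|r\kappa\Sigma^{1/2}\|\le\sqrt5$. By (2.1) it is therefore enough to approximate $G+rX_0$ within $\eta/8$ when $|X_0|\le2d$.

*Step 2: a transport map.* We use the heat flow map of Kim & Milman (2012). Define
$$b(\rho,u)=\mathrm E(X_0\mid G+\rho X_0=u),\qquad\sigma(\rho,u)=\|\mathrm{Cov}(X_0\mid G+\rho X_0=u)\|^{1/2}.$$
The conditional law is $\rho^2$-strongly log-concave, so $\sigma\le\min(2d,1/\rho)$.

Let $\Phi_\rho$ solve $\partial_\rho\Phi_\rho=b(\rho,\Phi_\rho)$, with $\Phi_0$ the identity. The field $b$ is smooth with bounded spatial derivatives for $\rho\le r$. The law of $G+\rho X_0$ solves the continuity equation with this velocity. Hence $\Phi_\rho(G)$ has the law of $G+\rho X_0$.

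*Step 3: derivatives.* Regard a $j$th derivative as a linear map $(\mathbb R^d)^{\otimes j}\to\mathbb R^d$ and give it the operator norm. We claim
$$\|\nabla_u^jb(\rho,u)\|\le j!\,\sigma(\rho,u),\qquad j\ge1.\tag{3.1}$$
Let $\mathrm E_u$ be the conditional expectation. For a symmetric $j$-tensor $S$ put
$$p(x)=\Bigl\langle S,\ \nabla_w^j\frac{e^{\rho w\cdot x}}{\mathrm E_ue^{\rho w\cdot X_0}}\Big|_{w=0}\Bigr\rangle .$$
Then $\nabla^j_ub[S]=\mathrm E_uX_0p(X_0)$. Moreover $\mathrm E_u\nabla^ip=0$ for $0\le i<j$, and $\nabla^jp=j!\rho^jS$. Applying the Poincaré inequality in (b) $j$ times gives $\mathrm E_up^2\le(j!)^2|S|^2$. Cauchy–Schwarz proves (3.1). Related bounds for exponential tilts play a central role in Bizeul, Klartag & Lehec (2026).

Fix a starting point and let $v_j=\|\nabla^j\Phi_\rho\|/j!$. Operator norms multiply under tensor products, so the chain rule and (3.1) give
$$v_j(\rho)\le v_j(0)+\int_0^\rho\sigma\sum_{i\ge1}\ \sum_{j_1+\cdots+j_i=j}v_{j_1}\cdots v_{j_i}\,d\rho',$$
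where all $j_l\ge1$. Put $s=\int_0^\rho\sigma\,d\rho'$, integrating along the trajectory. By induction on $j$, $v_j$ is at most the coefficient of $z^j$ in the solution of
$$\partial_sw=w/(1-w),\qquad w(0,z)=z.$$
This solution satisfies $we^{-w}=ze^{-z}e^s$. The inverse series of $we^{-w}$ converges and is bounded by 1 on the disc of radius $1/e$. So $|w|\le1$ for $|z|\le e^{-s}/4$, and Cauchy's estimate gives
$$\|\nabla^j\Phi_\rho\|\le j!\,(4e^s)^j.\tag{3.2}$$

*Step 4: moments.* Let $m=\lceil50\ell\rceil$ and $r_0^2=c'/\ell^3$, with $c'$ small. Let $s_0$ be the value of $s$ at $\rho=r_0$. At $\rho=r$ we have $s\le s_0+\log(r/r_0)$.

Always $s_0\le1+\log(2d)$. The part of $s_0$ where $\sigma^2\le3/2$ is at most 1. Apply Markov's inequality and Lemma 3(i) to the rest to get
$$\Pr(s_0>2)\le4d^2e^{-c\ell^2/c'}.$$
For small enough $c'$ it follows that $\mathrm Ee^{2ms_0}\le2e^{4m}$. The Hilbert–Schmidt norm is at most $\sqrt d$ times the operator norm, so
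$$\mathrm E\|\nabla^m\Phi_r(G)\|_{\rm HS}^2\le2d\,(4e^2mr/r_0)^{2m}.$$

*Step 5: truncating the expansion.* On the left of this display, the degree $j$ Hermite component of $\Phi_r$ has weight $j(j-1)\cdots(j-m+1)$. Let $P$ be the expansion up to degree $k=\lceil32e^5m^2r^2/r_0^2\rceil\le C\ell^5/h^2$. Then
$$\mathrm E|\Phi_r(G)-P(G)|^2\le(k/2)^{-m}\,2d\,(4e^2mr/r_0)^{2m}\le2de^{-m}\le\eta^2/64.\qquad∎$$

## 4. A covering theorem in the convex order

**4A. A start chosen by the density itself.** We first show that $f$ has the form (2.2) for a special pair of functions. The preservation of convexity in the iteration below is the device used by Fathi, Gozlan & Prod'homme (2020) for entropic transport.

**Lemma 5.** *Let $X$ be bounded, with log-concave density $f$, and let $0<\delta=h^2<1$. Then $X$ can be coupled with a vector $Z$ having a smooth density $e^{-U}$, where $0\le\nabla^2U\le I$, so that*
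$$\mathrm E(X\mid Z)=Z-\nabla U(Z),\qquad \mathrm E\{Z-(1-\delta)\nabla U(Z)\mid X\}=X.\tag{4.1}$$

*Proof:* For a continuous convex function $\chi$ on the support of $f$, put
$$\mathcal T\chi=\log\Bigl[K_h*\{K_h*(fe^{-\chi})\}^{\delta-1}\Bigr].$$
If $|X|\le R$, the inner convolution is at least a constant times $\exp\{-(|z|+R)^2/(2\delta)\}$. Since $1-\delta<1$, the outer convolution is finite everywhere. By (a) the inner convolution is log-concave, so its power is log-convex. Hölder's inequality then shows that $\mathcal T\chi$ is convex.

The map $\mathcal T$ is monotone, and $\mathcal T(\chi+a)=\mathcal T\chi+(1-\delta)a$ for constants $a$. It is therefore a contraction in the supremum norm and has a fixed point $\chi$. With $q=fe^{-\chi}$ and $\zeta=(K_h*q)^\delta$, the fixed point equation reads
$$f=q\cdot K_h*\frac{\zeta}{K_h*q}.$$
Hence
$$\pi(x,z)=q(x)K_h(z-x)\,(K_h*q)(z)^{\delta-1}$$
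is a joint density with marginals $f$ and $\zeta$.

Let $U=-\log\zeta$, which is convex. Differentiation gives
$$\nabla U(z)=z-\mathrm E(X\mid Z=z),\qquad\nabla^2U(z)=I-\mathrm{Cov}(X\mid Z=z)/\delta\le I.$$
Finally $\delta\nabla_z\log\pi=x-z+(1-\delta)\nabla U(z)$. The conditional law of $Z$ given $X$ is smooth and 1-strongly log-concave, so this score has conditional mean zero. ∎

**4B. Smoothing the auxiliary density.** By (4.1), $X$ lies in the convex order between two nearby functions of $Z$. The key point is that this survives when $Z$ is smoothed.

**Lemma 6.** *In the setting of Lemma 5, let $Z_t=Z+\sqrt tG$ have density $e^{-U_t}$, and put $w_t=\nabla U_t(Z_t)$. For all $t>0$,*
$$Z_t-(1+t)w_t\ \preceq\ X\ \preceq\ Z_t-(1-\delta)w_t,\qquad\text{and}\qquad w_t\preceq G.$$

*Proof:* We have $\mathrm E(Z\mid Z_t)=Z_t-tw_t$ and $\mathrm E\{\nabla U(Z)\mid Z_t\}=w_t$. Thus $\mathrm E(X\mid Z_t)=Z_t-(1+t)w_t$, which gives the left inequality.

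The function $U_t$ is convex, and its Hessian is
$$H=\mathrm E\{\nabla^2U(Z)\mid Z_t\}-\mathrm{Cov}\{\nabla U(Z)\mid Z_t\}\le I.$$
Let $S_t(z)=z-(1-\delta)\nabla U_t(z)$. Its Jacobian $M=I-(1-\delta)H$ is symmetric with $0\le M\le I$. The heat equation gives
$$\partial_tS_t=\tfrac12\Delta S_t+(I-M)\nabla U_t.$$
For smooth convex $\Psi$ with bounded derivatives, evaluated at $S_t(Z_t)$, it follows that
$$\frac d{dt}\mathrm E\Psi=\mathrm E\,\nabla\Psi\cdot(\Delta S_t-Mw_t)+\mathrm E\,\nabla\Psi\cdot w_t+\tfrac12\mathrm E\,\mathrm{tr}(\nabla^2\Psi\,M^2).$$

Integrate by parts against $e^{-U_t}$. The first term becomes $-\mathrm E\,\mathrm{tr}(\nabla^2\Psi\,M^2)$ and the second becomes $\mathrm E\,\mathrm{tr}(\nabla^2\Psi\,M)$. These operations are legitimate because $e^{-U_t}$ has exponential tails and $S_t$ has bounded first and second derivatives. Indeed, the second derivatives are multiples of third central moments of $t^{-1}$-strongly log-concave laws. Hence
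$$\frac d{dt}\mathrm E\Psi(S_t(Z_t))=\mathrm E\,\mathrm{tr}\{\nabla^2\Psi\,(M-\tfrac12M^2)\}\ge0.$$
Since $\nabla U$ is Lipschitz, $S_t(Z_t)\to S_0(Z)$ in $L^2$ as $t\to0$. By (4.1), $X\preceq S_0(Z)$. This proves the right inequality.

For the last claim, take a fresh $G$ and integrate by parts in both variables:
$$\frac d{ds}\mathrm E\Psi(\sqrt s\,w_t+\sqrt{1-s}\,G)=\tfrac12\mathrm E\,\mathrm{tr}\{\nabla^2\Psi\,(H-I)\}\le0.\qquad∎$$

**4C. The covering theorem.**

**Theorem 7.** *Let $d\ge d_0$ and $1/d\le\varepsilon\le1$. The isotropic log-concave laws on $\mathbb R^d$ can be divided into $N$ classes, with $\log N\le\exp(C\ell^7/\varepsilon)$, such that any $X,X'$ in the same class satisfy*
$$\mathrm E\Psi(X)\le \mathrm E\Psi((1+\varepsilon)X')+d^{-10}\quad\text{for all convex 1-Lipschitz }\Psi.$$

*Proof:* Take $\delta=h^2=\varepsilon/(4L)\ge d^{-2}$, and apply Lemma 5 to the truncation $\bar X$. The vector $Z=\mathrm E(\bar X\mid Z)+\nabla U(Z)$ has mean zero. Its covariance is at most $4I$, since $\mathrm E\,\nabla U\nabla U^{\top}=\mathrm E\nabla^2U\le I$. Classify $X$ by the class of $Z_\delta$ in Proposition 4. This gives the stated bound on $N$.

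Let $X,X'$ be in the same class, and let primes refer to $X'$. Then $W_2(Z_t,Z_t')\le\eta$ for $t\ge\delta$. By convexity of $D$,
$$D(Z_{2\delta}\|Z'_{2\delta})\le\eta^2/(2\delta).$$
De Bruijn's identity says that
$$\frac d{dt}D(Z_t\|Z_t')=-\tfrac12\mathrm E|\nabla U_t(Z_t)-\nabla U_t'(Z_t)|^2.$$
So for some $t\in[2\delta,3\delta]$ the last expectation is at most $\eta^2/\delta^2$. As $S_t'$ is 1-Lipschitz, Lemma 6 gives
$$\bar X\preceq S_t(Z_t)\preceq_{\eta+\eta/\delta}S_t'(Z_t').\tag{4.2}$$

Put $T=Z_t'-(1+t)w_t'$ and $\beta=(t+\delta)L\le\varepsilon$. Then
$$S_t'(Z_t')=\frac1{1+\beta}\,(1+\beta)T+\frac\beta{1+\beta}\,(1+\beta)\frac{w_t'}L .$$
Lemmas 6 and 3 give $T\preceq\bar X'$ and $w_t'/L\preceq G/L\preceq_\eta\bar X'$. Convexity of $\Psi$ now yields
$$S_t'(Z_t')\preceq_\eta(1+\beta)\bar X'\preceq(1+\varepsilon)\bar X',$$
where the last step uses $\mathrm E\bar X'=0$. Combine this with (4.2) and (2.1). The total error is at most $5\eta+\eta/\delta\le d^{-10}$. ∎

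**4D. A finite list of starts.**

**Corollary 8.** *For $d$ and $\varepsilon$ as in Theorem 7 there are log-concave densities $q_1,\ldots,q_N$, with $\log N\le\exp(C\ell^7/\varepsilon)$, such that every isotropic log-concave $f$ has*
$$\min_jD(f\|q_j)\le2\varepsilon d+C.$$
*Each $\log q_j$ is $Cd$-Lipschitz, and $-\log q_j(0)\le Cd$.*

*Proof:* Let $X$ be isotropic and log-concave with density $e^{-V}$. Put $\Lambda=9(C_1+2)d$ and
$$V^*(x)=\inf_y\{V(y)+\Lambda|x-y|\}.$$
This function is convex, $\Lambda$-Lipschitz and at most $V$.

We first show that $\int e^{-V^*}\le C$. Given $x\ne y$, let $j=\lceil9d|x-y|\rceil$ and $\lambda=j/d$. Then $v=(x-y)/\lambda$ has $|v|\le1/9$, so $V(v)\le V(y)+C_1d$ by (d). Convexity gives
$$V\Bigl(\frac x{1+\lambda}\Bigr)\le\frac{V(y)+\lambda V(v)}{1+\lambda}\le V(y)+C_1j.$$
Also $\Lambda|x-y|\ge(C_1+2)(j-1)$. Including $j=0$ for the case $x=y$, we find
$$\int e^{-V^*}\le e^{C_1+2}\sum_{j\ge0}e^{-2j}\int e^{-V(x/(1+j/d))}dx\le e^{C_1+2}\sum_{j\ge0}e^{-j}.$$

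Let $q_X(x)\propto\exp\{-V^*(x/(1+\varepsilon))\}$. For $X,X'$ in the same class, Theorem 7 applied to the convex function $-\log q_{X'}$ gives
$$-\mathrm E\log q_{X'}(X)\le\mathcal H(X')+\varepsilon d+C.$$
With the roles exchanged,
$$\mathcal H(X')\le-\mathrm E\log q_X(X')\le\mathcal H(X)+\varepsilon d+C.$$
Together these give $D(X\|q_{X'})\le2\varepsilon d+C$. Take one $q_{X'}$ from each class. The bound at the origin follows from $V(0)\le\mathcal H(X)+C_1d\le Cd$. ∎

## 5. The estimators and their risks

We now prove the upper bounds in Theorem 1.

**5A. Construction.** Put
$$\varepsilon=C_3\ell^7/\log n,\qquad h^2=C_3\ell^6/\log n.$$
Choose $C_3\ge1$ so large that the coverings in Corollary 8 and Proposition 4 have $\log N\le\sqrt n$. In the range of Theorem 1 we have $1/d\le\varepsilon\le1$ and $h\le1$. Split the data into three parts of size $n_1=\lfloor n/3\rfloor$.

1. Fit a normal to the first part, using the sample mean $\hat\mu$ and covariance $\hat\Sigma$. From now on work with $Y=\hat\Sigma^{-1/2}(X-\hat\mu)$. Let $f_Y$ be its density given the first part.

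2. Using the second part, let $\hat q$ be the maximum likelihood choice among the starts of Corollary 8.

3. Let $\tilde f$ be the ordinary kernel estimator with kernel $K_h$, based on the third part. From each class of Proposition 4 that contains one, pick a density $g_j=f_j*K_h$ with $f_j$ isotropic and log-concave. Choose 1-Lipschitz functions with $\int\psi_{jk}(g_j-g_k)=W_1(g_j,g_k)$, and set $\|u\|_*=\max_{j,k}|\int\psi_{jk}u|$. Let $\hat g$ minimise $\|g_j-\tilde f\|_*$, in the manner of Yatracos (1985).

The estimator for (1.2) is the start $\hat q$. The estimator for (1.3) is the corrected start $\mathcal C_h(\hat q,\hat g)$. Both are transformed back to the original coordinates, which leaves the losses unchanged.

**5B. Risks.** Given the first part, write $Y=BX_0+b$, with $X_0$ isotropic and $B$ positive definite. Put
$$\mathcal G=\{\|B-I\|+|b|\le d^{-30}\},\qquad\xi=1+\|B\|+\|B^{-1}\|+|b|.$$
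Appendix II shows that
$$\Pr(\mathcal G^c)\le d^C/n,\qquad \mathrm E\xi^8\le d^C.\tag{5.1}$$

First condition on a first part belonging to $\mathcal G$. Then $\mathrm E|Y-X_0|^2\le\eta^2$. Consider at most $e^{2\sqrt n}$ fixed functions $\psi$, each $Cd$-Lipschitz. By (d), the variables $\psi(Y)-\psi(0)$ are subexponential with scale $Cd^{3/2}$. Bernstein's inequality and a union bound give
$$\mathrm E\max_\psi\Bigl|\frac1{n_1}\sum_i\psi(Y_i)-\mathrm E\psi(Y)\Bigr|\le d^Cn^{-1/4}\le\eta.\tag{5.2}$$

Replacing $X_0$ by $Y$ changes each $D(\cdot\|q_j)$ by at most $Cd\eta+|\log\det B|\le1$. Corollary 8 and (5.2) therefore yield
$$\mathrm E\,D(f_Y\|\hat q)\le2\varepsilon d+C\le C\ell^7d/\log n.\tag{5.3}$$

Next let $g=f_Y*K_h$. Some $g_j$ has $W_1(g,g_j)\le2\eta$, and then
$$W_1(\hat g,g_j)=\|\hat g-g_j\|_*\le2\|g_j-\tilde f\|_*\le4\eta+2\|g-\tilde f\|_*.$$
By (5.2) for the functions $\psi_{jk}*K_h$, we get $\mathrm EW_1(\hat g,g)\le8\eta$. Both laws have fourth moment at most $Cd^2$. Hölder's inequality under the optimal coupling gives
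$$\mathrm EW_2(\hat g,g)^2\le C(d\eta)^{2/3}\le1/d.$$
Proposition 2 and (5.3) now show that
$$\mathrm EW_2\bigl(f_Y,\mathcal C_h(\hat q,\hat g)\bigr)^2\le Ch^2\varepsilon d+2/d\le C\ell^{13}d/(\log n)^2.$$
On $\mathcal G$ the distance $W_{2,f_Y}$ is at most twice $W_2$.

It remains to treat $\mathcal G^c$. Integrating the density bound in (d) over the ball of radius $1/9$ gives $\mathcal H(X_0)\ge-Cd\ell$. With the last line of Corollary 8 this shows that always $D(f_Y\|\hat q)\le d^C\xi$. By Proposition 2 the squared $W_{2,f_Y}$ loss is then at most $d^C\xi^4$. By (5.1) and Cauchy–Schwarz, $\mathcal G^c$ contributes at most $d^Cn^{-1/2}\le1/d$ to either risk. This proves both upper bounds. ∎

## 6. Comparison with other estimators

**6A. Kernel estimators.** With a normal kernel and a normal start, the renormalised version of (1.1) is a mixture of $n$ normal densities. So is the ordinary normal kernel estimator, even with a separate data-driven bandwidth matrix for each observation.

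**Proposition 9.** *If $f$ is uniform on $[0,1]^d$ and $q$ is any mixture of $n$ normal densities, then $D(f\|q)\ge cd-\log n$.*

*Proof:* Let $\beta$ be the supremum of $\int_0^1\sqrt\phi$ over univariate normal densities $\phi$. The best mean is $1/2$. The integral is continuous in the variance, is below 1, and tends to zero at both extremes. So $\beta<1$.

A multinormal density $\phi$ is a product of univariate normal conditional densities. Integrating one coordinate at a time gives $\int\sqrt{f\phi}\le\beta^d$. Hence $\int\sqrt{fq}\le\sqrt n\,\beta^d$. Finally $D(f\|q)\ge-2\log\int\sqrt{fq}$ by Jensen's inequality. ∎

**6B. All estimators.** We prove the lower bounds in Theorem 1 by Assouad's method. Random half-spaces are used as in Nazarov (2003) and Klivans, O'Donnell & Servedio (2008).

*One block.* Let $m=\lceil\log n\rceil\le d$, and let $\nu$ be the uniform law on the unit ball of $\mathbb R^m$. Let $p(t)$ be the probability that the first coordinate of a uniform unit vector exceeds $t$. Put $a=0.99$, $p=p(a)$ and $s=1/(400m)$. Then
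$$np\le e^m(1-a^2)^{(m-1)/2}\le1/8.$$
Since $p(t)\propto\int_t^1(1-y^2)^{(m-3)/2}dy$, rescaling $1-y$ gives
$$p(a+4s)\ge(1-1/m)^{(m-1)/2}p\ge p/2.$$

Take $J=\lfloor1/(2p)\rfloor$ unit vectors $u_j$, and define
$$E_j=\{x:\ u_j\cdot x>a+s,\ \ u_k\cdot x<a+s\text{ for all }k\ne j\},\qquad\varphi_j(x)=\min\{1,\mathrm{dist}(x,E_j^c)/s\}.$$
Suppose the $u_j$ are independent and uniform, and $1-s\le|x|\le1$. We have $\varphi_j(x)=1$ if $u_j\cdot x/|x|\ge a+4s$ and $u_k\cdot x\le a$ for all $k\ne j$. This event has probability at least $(p/2)(1-Jp)\ge p/4$. The shell $1-s\le|x|\le1$ has $\nu$-measure at least $1-e^{-1/400}$. We can therefore fix the $u_j$ so that the numbers $\beta_j=\int\varphi_j\,d\nu$ satisfy $\sum_j\beta_j\ge c$.

For $\omega\in\{0,1\}^J$, let $f_\omega$ be uniform on the convex body
$$\{|x|\le1:\ u_j\cdot x\le a+s\text{ whenever }\omega_j=1\}.$$
Each removed cap has $\nu$-measure at most $p$, so the body has $\nu$-measure at least $1/2$. Changing one $\omega_j$ changes the law of the sample by at most $2np\le1/4$ in total variation. It changes $\int\varphi_jf_\omega$ by at least $\beta_j$.

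Under the uniform prior on $\omega$, every estimator therefore has
$$\mathrm E\sum_j\Bigl|\int\varphi_j(\hat f-f_\omega)\Bigr|\ge\tfrac14\sum_j\beta_j\ge c.$$
The $E_j$ are disjoint, so every sum $\sum_j\pm\varphi_j$ is bounded by 1 and is $1/s$-Lipschitz. Pinsker's inequality gives $\mathrm E\,D(f_\omega\|\hat f)\ge c$, and Kantorovich duality gives $\mathrm EW_1(f_\omega,\hat f)\ge cs$. Since $\mathrm{Cov}(f_\omega)\le2I/m$,
$$\mathrm EW_{2,f_\omega}(f_\omega,\hat f)^2\ge c\,ms^2\ge c/m.$$

*Many blocks.* Take the product of $\lfloor d/m\rfloor$ such densities with independent $\omega$'s. Let any remaining coordinates be uniform on $[0,1]$. The posterior is a product over the blocks. The Bayes estimator for Kullback–Leibler loss is the posterior mean density, which is also a product. So the Bayes risks add, giving at least $cd/m$.

The squared Wasserstein loss is at least the sum of the corresponding losses for the block marginals. This gives at least $cd/m^2$, and completes the proof of Theorem 1. ∎

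## 7. Supplementing remarks

**7A. Convex bodies.** The densities used in Section 6B are uniform on convex bodies. Theorem 1 therefore also holds with $f$ restricted to that subclass.

**7B. What remains open.** We have not determined the correct powers of $\log d$, and Theorem 1 does not cover sample sizes polynomial in $d$. The dimension-free version of (c), see Bizeul, Klartag & Lehec (2026), would lower our exponents without removing them. Our estimators search lists of size up to $e^{\sqrt n}$. We do not know whether the rates can be attained in time polynomial in $n$.

## Appendix I: Proof of Lemma 3

Observe $tX+B_t$, where $B$ is an independent Brownian motion. Let $\mathrm E_t$ be conditional expectation given the path up to time $t$. Let $a_t$ and $A_t$ be the conditional mean and covariance of $X$, and put $\tilde X=X-a_t$. Then $A_t$ has the law of the matrix in (i). The filtering equations (Eldan 2013, Klartag 2023) are
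$$da_t=A_t\,dW_t,\qquad dA_t=\sum_iH_i\,dW_{i,t}-A_t^2\,dt,\qquad H_i=\mathrm E_t\tilde X_i\tilde X\tilde X^{\top},$$
where $W$ is a Brownian motion. Let $\tau$ be the first time that $\|A_t-I\|=1/2$.

For a unit vector $e$ put $S=\mathrm E_t(e\cdot\tilde X)\tilde X\tilde X^{\top}$. Then $e^{\top}\sum_iH_i^2\,e=\|S\|_{\rm HS}^2$. Before time $\tau$, Cauchy–Schwarz and (c) give
$$\|S\|_{\rm HS}^2=\mathrm E_t(e\cdot\tilde X)\,\tilde X^{\top}S\tilde X\le C\sqrt\ell\,\|S\|_{\rm HS}.$$
Thus $\sum_iH_i^2\le vI$ with $v=C\ell$.

Let $M_t$ be the martingale part of $A_t-I$, stopped at $\tau$. The second derivative of $\mathrm{tr}\,e^M$ in a symmetric direction $H$ is at most $\mathrm{tr}(e^MH^2)$. Itô's formula therefore gives
$$\mathrm E\,\mathrm{tr}\,e^{\pm\lambda M_t}\le d\,e^{\lambda^2vt/2}.$$
If $\tau\le t\le1/10$, the accumulated drift has norm below $1/4$, so $\|M_t\|\ge1/4$. Taking $\lambda=1/(4vt)$ yields
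$$\Pr(\tau\le t)\le2d\,e^{-1/(32vt)},$$
which proves (i).

For (ii), take $t=c'/\ell^2$ with $c'$ so small that $d\Pr(\tau\le t)\le\eta^2$. Put $Y_s=a_{s\wedge\tau}+W_s-W_{s\wedge\tau}$. Then
$$Y_t\preceq_\eta a_{t\wedge\tau}\preceq X.$$
The martingale $Y$ has covariance rate at least $I/4$. For convex $\Psi$, Itô's formula shows that $(\Psi*K_{\sqrt{t-s}/2})(Y_s)$ is a submartingale on $[0,t]$. Hence $\sqrt t\,G/2\preceq Y_t$, and we take $L=2/\sqrt t$. ∎

## Appendix II: The fitted normal

We prove (5.1). The eigenvalues of $B$ and the length of $b$ are affinely invariant, so assume $f$ is isotropic. Then $B=\hat\Sigma^{-1/2}$ and $|b|\le\|B\|\,|\hat\mu|$.

By (d), $\mathrm E\|\hat\Sigma-I\|_{\rm HS}^2+\mathrm E|\hat\mu|^2\le Cd^2/n$. Chebyshev's inequality gives the first part of (5.1). Fixed moments of $\|\hat\Sigma\|$ and $|\hat\mu|$ are polynomial in $d$. It remains to show that $\mathrm E\lambda_{\min}(\hat\Sigma)^{-8}\le d^C$.

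The vectors $D_i=(X_{2i}-X_{2i-1})/\sqrt2$ are independent, isotropic and log-concave, and $n_1\hat\Sigma\ge\sum_iD_iD_i^{\top}$. Form a square matrix from $d$ of them. Its least singular value is at least $d^{-1/2}$ times the least distance from one column to the span of the others. By the projection bound in (d), it is below $\sqrt u$ with probability at most $2d^{3/2}\sqrt u$.

Let $\lambda$ be the least eigenvalue of $\sum D_iD_i^{\top}$ over a group of $17d$ vectors. Then
$$\Pr(\lambda\le u)\le(2d^{3/2})^{17}u^{17/2},$$
so $\mathrm E\lambda^{-8}\le d^C$. There are at least $n_1/(68d)$ disjoint groups. Hence $\lambda_{\min}(\hat\Sigma)$ is at least $1/(68d)$ times the average of their $\lambda$'s. Jensen's inequality finishes the proof. ∎
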